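# Approximate Ray Shooting in High-Dimensional Voronoi Diagrams and Unions of Balls for Continuous Collision Checking

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that an entire local path can be checked against $n$ stored collision samples in time sublinear in $n$, in a Euclidean configuration space of any dimension $d$. We consider two queries: the first point of the path that a nearest-neighbor vote labels in-collision, and the first point not covered by a union of certified collision-free balls. Distances are compared up to a fixed factor $1+\epsilon$. For polynomial paths of fixed degree, both queries take $O(d\log n+\log^3 n)$ time with polynomial space. For segments, with the vote restricted to one neighbor, space $d^{O(1)}n^{1+\gamma}$ gives expected query time $d\,n^{1-\Omega(\gamma)}$ and permits updates. The results follow from a structure theorem. For fixed $k$, the distances between all samples and all points of any $k$-flat are described, up to $1\pm\epsilon$ and a common quadratic term, by one of polynomially many precomputed $k$-dimensional power diagrams. The exponent of this catalog is optimal up to a factor $O(\log(1/\epsilon))$. The algorithms are randomized, run on a real RAM, and are correct with high probability even for adaptively chosen queries.**

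## I. Introduction

A sampling-based planner accumulates many configurations whose collision status is known. Pan & Manocha (2016) proposed to predict new collision results from these samples by nearest-neighbor inference, with hashing to keep the cost sublinear in high dimensions. For a single configuration, this is a standard search problem. A planner must also validate local paths, and often needs the first time of contact.

Paths are harder because the relevant neighbors change along the way. The samples closest to a segment may all be collision-free while another part of the segment crosses an obstacle. Classifying the points of a subdivision avoids this error, but a segment can pass through $n$ well-separated Voronoi cells. The underlying task is *ray shooting in a Voronoi diagram*: find the first in-collision cell without visiting the cells before it. If the samples carry certified free balls, the task is to find where a path leaves their union. To our knowledge, no structure of size polynomial in $n$ and $d$ was known to solve either task in sublinear time, even with a factor $1+\epsilon$ of slack.

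**Main Results:** Let $\Lambda=\epsilon^{-2}\log(1/\epsilon)$, with $k$ and $\epsilon$ fixed.

- A catalog of $d^{O(1)}n^{O(\Lambda)}$ weighted point sets in $\mathbb R^k$ approximately describes all distances between the samples and any $k$-flat. A suitable entry is found in $O(d\log n+\log^3n)$ time (Theorem 1). The exponent must be $\Omega(\epsilon^{-2})$ as $\epsilon\to0$ (Theorem 5).
- The same time and space suffice for both approximate path queries, for paths of degree at most $k$ and votes among any number of neighbors (Theorem 2).
- For segments and one-neighbor votes, both queries take expected time $d\,n^{1-\Omega(\gamma/\Lambda)}$ with space $d^{O(1)}n^{1+\gamma}$ and amortized update time $d^{O(1)}n^\gamma$, for any fixed $\gamma\in(0,1)$ (Theorem 4).

Section II reviews earlier work, and Section III defines the queries and the catalog. Section IV proves the structure theorem. Sections V and VI apply it to collision checking. Section VII gives the lower bound and the limitations.

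## II. Related Work and Background

### A. Collision Checking from Prior Queries

Burns & Brock (2005) and Pan & Manocha (2016) infer collision status from nearby samples. The latter introduce a hashed line-point query, and estimate the time of contact by classifying a subdivision of the path. Bialkowski et al. (2016) store safety certificates, which are regions known to be free. We address the search problems that these two approaches raise for whole paths.

### B. Nearest Neighbors for Lines and Flats

Andoni et al. (2009) find an approximately nearest sample to a query line in time $d^{O(1)}n^{1/2+t}$, for any fixed $t>0$, with polynomial space. Mulzer et al. (2015) treat $k$-flats with a query exponent above $k/(k+1)$. See Xie et al. (2026) for recent work on line queries. These problems minimize over both the samples and the points of the flat, so answers for subsets of the samples can be combined. Our queries ask whether *every* point of a path has *some* suitable sample, and do not decompose in this way.

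Tao et al. (2002) use R-trees to list the nearest neighbors along a segment. Approximate Voronoi diagrams (Har-Peled 2001) have size exponential in $d$. Random projection reduces $d$ to $O(\epsilon^{-2}\log n)$ for our purposes (cf. Magen 2007), but general point location among lines in that dimension takes superpolynomial space.

Har-Peled & Kumar (2013) observe that a $k$-flat known *in advance* allows the samples to be moved into $\mathbb R^{k+1}$. Theorem 1 gives a comparable reduction when the flat arrives with the query. Terminal embeddings (Narayanan & Nelson 2019, Cherapanamjeri & Nelson 2021) also preserve all query-to-sample distances, and Munteanu et al. (2026) extend them to lines. Their target dimension grows with $n$. Ours is constant, at the price of a catalog.

Two ingredients of our construction are borrowed. Tabulating answers after a random projection goes back to Indyk & Motwani (1998) and Kushilevitz et al. (2000). Lemma 3 is a weighted form of the maximum-volume argument of Awerbuch & Kleinberg (2008) and Mulzer et al. (2015). The main new step is the iteration in Section IV-C, which removes all dependence on the spread of the samples while keeping the tables polynomial.

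### C. Tools

We use the following published results.

- **Point location** (Chazelle 1993, Meiser 1993). In fixed dimension, $N$ hyperplanes can be preprocessed in $N^{O(1)}$ time so that the face containing a query point is found in $O(\log N)$ time.
- **Cuttings** (Chazelle 1993). Given $N$ planes in $\mathbb R^3$, space can be partitioned into $O(r^3)$ relatively open, possibly unbounded simplices, each crossed by at most $N/r$ planes. The partition and the crossing lists take $Nr^{O(1)}$ time to compute.
- **Nets** (Haussler & Welzl 1987). In a set system of VC-dimension $v$, a random sample of size $O(R(v\log(vR)+\log(1/\delta)))$ meets every set containing more than a $1/R$ fraction of the points, with probability at least $1-\delta$.
- **Dynamic envelopes** (Overmars & van Leeuwen 1981). The lower envelope of $N$ lines can be kept in a balanced search tree, with $O(\log^2N)$ time per insertion or deletion.

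Two standard consequences of known techniques will also be needed.

*Lemma 1:* (Lookup) Consider $N$ first-order predicates over the reals, each of constant description size, in a constant number of free variables $\xi$. After $N^{O(1)}$ preprocessing, a pointer to the vector of their truth values at $\xi$ can be found in $O(\log N)$ time. Only $N^{O(1)}$ vectors are stored.

*Proof:* Quantifier elimination (Basu et al. 2006) reduces each predicate to the signs of $O(1)$ polynomials of constant degree. Treat each monomial as a coordinate and apply point location. ■

*Lemma 2:* (Projection pool) Fix $k$, and let $\epsilon,\beta\in(0,1/2]$. There are $m=O(\epsilon^{-2}\log(1/\beta))$, with $m>k$, and $M=O(\beta^{-1}(d\log(d/\epsilon)+\log n))$ with the following property. Draw $M$ matrices of size $m\times d$ with independent uniform entries $\pm1/\sqrt m$. With probability at least $1-n^{-2}$, for *every* subspace $U$ of dimension at most $k+1$, all but $\beta M$ of the matrices $\Pi$ satisfy
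$$(1-\epsilon)\|y\|^2\le\|\Pi y\|^2\le(1+\epsilon)\|y\|^2\quad\text{for all }y\in U.$$

Appendix A contains the proof. Drawing from a pool at query time to withstand adaptive queries follows Cherapanamjeri & Nelson (2020).

## III. Overview

### A. Notations and Symbols

The database $P\subset\mathbb R^d$ has at most $n$ samples, each labeled in-collision or collision-free. Write $\Delta^{\rm obs}_j(x)$ and $\Delta^{\rm free}_j(x)$ for the distance from $x$ to the $j$-th nearest sample of each kind. A sample $p$ may also carry a radius $\rho_p\ge0$, certifying that the open ball of that radius about $p$ is free.

We fix $k\ge1$ and $\epsilon\in(0,1/2]$, and assume $d\ge k$. Constants in exponents depend only on $k$. Constant factors in time and space may also depend on $\epsilon$. We use a real RAM with square roots, and report a time of contact as a specified root of a constant-degree polynomial.

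*With high probability* has the following meaning. Preprocessing succeeds with probability $1-O(n^{-2})$. Given its success, each query is correct with probability $1-O(n^{-2})$ over fresh random choices, whatever happened earlier.

### B. Path Queries

A local path is a polynomial map $x:[0,1]\to\mathbb R^d$ of degree at most $k$. It lies in a $k$-flat. Each query returns a time $t^*\in[0,1]\cup\{\infty\}$.

**Definition** A *contact query* with ranks $j,l$ must satisfy:

- $\Delta^{\rm free}_l(x(t))\le(1+\epsilon)\Delta^{\rm obs}_j(x(t))$ for all $t<t^*$;
- $\Delta^{\rm obs}_j(x(t^*))\le(1+\epsilon)\Delta^{\rm free}_l(x(t^*))$ if $t^*$ is finite.

An *exit query* must satisfy:

- $x(t)$ lies in a certified ball for all $t<t^*$;
- $\|x(t^*)-p\|\ge\rho_p/(1+\epsilon)$ for all $p$ if $t^*$ is finite.

With ties resolved toward collision, at least $j$ of the $K$ nearest samples are in-collision exactly when $\Delta^{\rm obs}_j\le\Delta^{\rm free}_{K-j+1}$. Thus contact queries cover every unweighted threshold vote. The case $j=l=1$ is approximate ray shooting in the Voronoi diagram.

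### C. Sections

**Definition** An *entry* assigns to each sample $p$ a site $u_p\in\mathbb R^k$ and a weight $w_p\in\mathbb R$. A *section* of a $k$-flat $F$ consists of an entry, an affine map $\tau:F\to\mathbb R^k$, and a polynomial $q$ of degree at most two on $\mathbb R^k$. It provides two estimates:
$$D_p(x)=\|\tau x-u_p\|^2+w_p+q(\tau x),$$
$$D'_p(x)=\|\tau x-u_p\|^2+w_p+q(u_p).$$
The section is *$\epsilon$-accurate for $p$* if both estimates differ from $\|x-p\|^2$ by at most $\epsilon\|x-p\|^2$ for every $x\in F$.

The term $q(\tau x)$ is common to all samples. Hence the order of the $D_p(x)$ is the order of the power distances from $\tau x$ to the weighted sites of the entry. The estimate $D'_p$ is used only in Section VI.

*Theorem 1:* (Catalog) A data structure containing a list of entries can be built in time and space $d^{O(1)}n^{O(\Lambda)}$ with the following property. Given a $k$-flat $F$, in $O(d\log n+\log^3n)$ time it returns $\tau$, $q$ and a pointer to an entry. With high probability, this section is $\epsilon$-accurate for all samples.

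Algorithm 1 outlines the query. All tables are indexed by rounded objects, of which there are polynomially many.

**Algorithm 1:** `find-section`($F$)

1. Project $F$ by a random matrix from the pool.
2. Round the direction of the projected flat, and write the flat as the graph of a map $L$.
3. Find a crude approximation $B$ to $L$ that interpolates the data.
4. Repeatedly round $L$ relative to $B$, and replace the result by a new interpolating map $B$.
5. Round $L$ relative to $B$ once more, at finer precision, and return the resulting section.

## IV. Rounding a Flat to the Catalog

### A. Residuals and Basic Maps

Put $\kappa=k+1$. In this subsection and the next two, the data are $N$ pairs $(a_i,v_i)\in\mathbb R^\kappa\times\mathbb R^m$, where $m\ge\kappa$ and the $a_i$ span $\mathbb R^\kappa$. The query is a linear map $L:\mathbb R^\kappa\to\mathbb R^m$, with *residuals*
$$s_i(L)=\|La_i-v_i\|.$$
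A map $B$ is *basic* if $Ba_j=v_j$ for all $j$ in a set $J$ indexing a basis. There are at most $N^\kappa$ basic maps.

*Lemma 3:* For every $L$, some basic map $B$ satisfies $s_i(B)\le(\kappa+1)s_i(L)$ for all $i$.

*Proof:* Write $s_i=s_i(L)$. For $t>0$, choose $J$ to maximize the absolute determinant of the vectors $a_j/(s_j+t)$, $j\in J$. Expand $a_i=\sum_{j\in J}\alpha_{ij}a_j$. Cramer's rule gives $|\alpha_{ij}|(s_j+t)\le s_i+t$. The basic map of $J$ therefore satisfies
$$\|(B-L)a_i\|\le\sum_{j\in J}|\alpha_{ij}|s_j\le\kappa(s_i+t).$$
Let $t\to0$ along a sequence on which $J$ is constant, and use the triangle inequality. ■

We find this $B$ by exhaustive search, so Lemma 3 is applied only during preprocessing. The next lemma is applied at query time.

*Lemma 4:* Consider $N$ affine functions on $\mathbb R^\kappa$ whose linear parts have rank $\kappa$. After $N^{O(1)}$ preprocessing, any $z$ can be mapped in $O(\log N)$ time to one of at most $N^\kappa$ points $z'$, such that $f(z')$ lies between $0$ and $(\kappa+1)f(z)$ for each of the functions $f$.

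*Proof:* Let $C$ be the closure of the face containing $z$ in the arrangement of the zero sets. By the rank assumption, $C$ contains no line. By Carathéodory's theorem, $z$ is a convex combination of vertices of $C$ plus a nonnegative combination of its extreme ray directions, with at most $\kappa+1$ terms in total.

Let $z'$ be the vertex with the largest coefficient $\lambda$, so $\lambda\ge1/(\kappa+1)$. If $f(z)\ge0$, then $f$ is nonnegative on $C$ and its linear part is nonnegative on the ray directions. Thus $f(z)\ge\lambda f(z')\ge0$. The case $f(z)\le0$ is symmetric.

There are at most $N^\kappa$ vertices and $2N^{\kappa-1}$ ray directions in all. Apply Lemma 1 to the signs of the functions and to the predicates that $z$ is such a combination of a given set of at most $\kappa+1$ vertices and directions. With each truth vector, store one valid set belonging to $C$. The coefficients are then computed in constant time. ■

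### B. Rounding Relative to a Basic Map

The difference $L-B$ can have any magnitude, so no finite table approximates it with small relative error. It suffices to be precise at the scales of the residuals of $B$, and to avoid overshooting elsewhere.

*Lemma 5:* Fix a basic map $B$ and $\eta\in(0,1/2]$. There is a family of $(1/\eta)^{O(m)}N^{O(1)}$ maps, with preprocessing of the same order, such that any $L$ can be rounded to a member $L'$ in $O(m\log m+\log N)$ time. With $h_i=s_i(B)$ and $e_i=\|(L-B)a_i\|$, the result satisfies
$$\|(L-L')a_i\|\le\eta(e_i+h_i)\quad\text{if }e_i\le h_i/\eta,\tag{1}$$
$$\|(L'-B)a_i\|\le2(\kappa+1)e_i\quad\text{for all }i.\tag{2}$$

*Proof:* Factor $L-B=WR$, where $W$ is $m\times\kappa$ with orthonormal columns. Then $\|Ra_i\|=e_i$.

Round the entries of $W$ to multiples of $\eta/\sqrt{\kappa m}$, obtaining $W'$ with $\|W-W'\|\le\eta$. The grid cubes centered at the possible $W'$ lie in a ball of radius $\sqrt\kappa+1$ in $\mathbb R^{\kappa m}$. Comparing volumes shows that there are $(1/\eta)^{O(m)}$ possibilities. We index the grid points in question by a trie.

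Put $\theta=\eta/(2\sqrt\kappa)$. Round each row $z$ of $R$ by Lemma 4, using the functions
$$\langle z,a_i\rangle-j\theta h_i,\qquad 1\le i\le N,\quad j\in\mathbb Z,\quad|j|\le\lceil1/(\eta\theta)\rceil.$$
Call the resulting matrix $R'$, and set $L'=B+W'R'$.

The functions with $j=0$ give $\|R'a_i\|\le(\kappa+1)e_i$. Since $\|W'\|\le2$, this proves (2).

Suppose $e_i\le h_i/\eta$. Each coordinate of $Ra_i$ then lies between two consecutive thresholds, and Lemma 4 keeps it in that closed interval. This includes $h_i=0$, where both coordinates vanish. Hence $\|(R-R')a_i\|\le\eta h_i/2$, and
$$\|(L-L')a_i\|\le\|(W-W')Ra_i\|+\|W'(R-R')a_i\|\le\eta e_i+\eta h_i.$$
This proves (1). ■

### C. Finding a Good Basic Map

*Lemma 6:* There is a constant $\Gamma$, depending only on $k$, with the following property. After $2^{O(m)}N^{O(1)}$ preprocessing, given $L$ we can find in $O(m^2\log m+m\log N)$ time a basic map $B$ with $s_i(B)\le\Gamma s_i(L)$ for all $i$.

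*Proof:* Say that a map has *quality* $G$ if each of its residuals is at most $G$ times the corresponding residual of $L$.

*A crude map.* We add the $m$ output coordinates one at a time, starting with the empty map. Suppose we have a basic map of quality $(\kappa+1)^{c+1}$ for the first $c$ coordinates. Round row $c+1$ of $L$ by Lemma 4, using the functions $\langle z,a_i\rangle-v_{i,c+1}$, and append it. The extended map has quality $(\kappa+1)^{c+1}$ for the first $c+1$ coordinates.

There are at most $N^{2\kappa}$ possible extended maps, so the outcome of Lemma 3 can be tabulated for all of them. One lookup gives a basic map of quality $(\kappa+1)^{c+2}$. After $m$ steps, the quality is $(\kappa+1)^{m+1}$.

*Improving the map.* Let $B$ be basic of quality $G$, and write $s_i=s_i(L)$. Apply Lemma 5 with $\eta=1/(4(\kappa+1))$. We have $h_i\le Gs_i$ and $e_i\le s_i+h_i$.

If $e_i\le h_i/\eta$, then (1) gives
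$$s_i(L')\le s_i+\eta(s_i+2h_i)\le(2+2\eta G)s_i.$$
Otherwise $h_i<\eta e_i$, so $s_i\ge e_i-h_i\ge e_i/2$. Then (2) gives
$$s_i(L')\le h_i+2(\kappa+1)e_i\le(4\kappa+6)s_i.$$
Thus $L'$ has quality $4\kappa+6+2\eta G$.

Over all $B$ there are $2^{O(m)}N^{O(1)}$ possible maps $L'$, and we tabulate Lemma 3 for each. A lookup yields a basic map of quality
$$(\kappa+1)(4\kappa+6)+G/2.$$
After $O(m)$ repetitions, the quality is at most $\Gamma=2(\kappa+1)(4\kappa+6)+1$. ■

**Remark** Each repetition uses $O(m)$ bits of information about $W$. A table indexed by the whole history would have size $2^{O(m^2)}$, which is superpolynomial for $m=\Theta(\log n)$. Returning to a basic map discards the history at a constant loss in quality. The next rounding more than recovers this loss.

### D. The Section of a Flat

*Lemma 7:* A set $Z$ of $N$ points in $\mathbb R^m$ can be preprocessed deterministically, in time and space $(1/\epsilon)^{O(m)}N^{O(1)}$, into a structure with a list of entries. For any $k$-flat $F$, it finds in $O(m^2\log m+m\log N)$ time a section that is $\epsilon$-accurate for all of $Z$. In each entry, the site $u_z$ is an affine function of $z$ and the weight $w_z$ is a quadratic function of $z$, both defined on all of $\mathbb R^m$.

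*Proof:* Let $\eta$ be a sufficiently small multiple of $\epsilon$. The constants in $O(\eta)$ below depend only on $k$.

*Choosing coordinates.* Round an orthonormal basis of the direction space of $F$ as $W$ was rounded in Lemma 5. The rounded vectors span one of $(1/\eta)^{O(m)}$ subspaces $V$ of dimension $k$. We preprocess separately for each $V$.

Let $u_z\in\mathbb R^k$ be orthonormal coordinates of the projection of $z$ onto $V$, and let $v_z\in\mathbb R^m$ be the component of $z$ orthogonal to $V$. The flat is a graph $v=L(u,1)$, with $L$ linear and $\|L(u,0)\|\le2\eta\|u\|$. For $x\in F$, put $u=\tau x=u_x$ and
$$s_z=\|L(u_z,1)-v_z\|,\qquad H_z=\|u-u_z\|^2+s_z^2.$$
Since $\|L(u,1)-v_z\|$ differs from $s_z$ by at most $2\eta\|u-u_z\|$,
$$\|x-z\|^2=(1\pm O(\eta))H_z.\tag{3}$$

*Rounding.* Use the data pairs $((u_z,1),v_z)$ for $z\in Z$. Add the $k$ pairs $((b,0),0)$, where $b$ ranges over the standard basis of $\mathbb R^k$. The first components now span $\mathbb R^\kappa$. Obtain $B$ from Lemma 6, and then $L'$ from Lemma 5 with parameter $\eta$. Define
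$$w_z=\|L'(u_z,1)-v_z\|^2,$$
$$q(u)=\|(L-B)(u,1)\|^2-\|(L'-B)(u,1)\|^2.$$
The entry depends only on $(V,L')$, which gives the claimed count.

For each data pair, write $s_i=s_i(L)$. Lemma 6, the inequality $e_i\le s_i+h_i$, and (2) show that
$$h_i,\quad e_i,\quad\|(L'-B)a_i\|\quad\text{are all }O(s_i).\tag{4}$$

*Accuracy of $D'_z$.* Let $i$ index the pair of $z$. Expanding the squares gives
$$s_z^2-w_z-q(u_z)=-2\big\langle(L-L')a_i,\;v_i-Ba_i\big\rangle.$$
If $e_i\le h_i/\eta$, the right side has absolute value at most $2\eta(e_i+h_i)h_i$ by (1). Otherwise $h_i<\eta e_i$, and (2) bounds it by $2(2\kappa+3)\eta e_i^2$. By (4), both bounds are $O(\eta)s_z^2$. Therefore $D'_z(x)=(1\pm O(\eta))H_z$.

*Accuracy of $D_z$.* The $k$ added pairs have residuals at most $2\eta$. By (4), each of the maps $E=L-B$ and $E=L'-B$ satisfies $\|E(u-u_z,0)\|=O(\eta)\|u-u_z\|$. Each also satisfies $\|E(u_z,1)\|=O(s_z)$. Hence
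$$|q(u)-q(u_z)|=O\big(\eta s_z\|u-u_z\|+\eta^2\|u-u_z\|^2\big)=O(\eta)H_z.$$
So $D_z(x)=(1\pm O(\eta))H_z$ as well, and (3) completes the proof. ■

*Proof of Theorem 1:* Take the pool of Lemma 2 with accuracy $\epsilon/3$ and $\beta=n^{-3}$. Then $m=O(\epsilon^{-2}\log n)$. For each matrix $\Pi$, apply Lemma 7 to $\Pi P$ with accuracy $\epsilon/3$. The total cost is $d^{O(1)}n^{O(\Lambda)}$.

Given $F$, choose $\Pi$ uniformly from the pool. For each $p$, the vectors $x-p$ with $x\in F$ span a subspace of dimension at most $k+1$. With probability at least $1-n^{-2}$, the matrix preserves all these subspaces, and in particular is injective on $F$. Return the section of $\Pi F$, with $\tau$ composed with $\Pi$. The relative error is at most $(1+\epsilon/3)^2-1\le\epsilon$. Projection takes $O(d\log n)$ time, and the remaining steps take $O(\log^3n)$. ■

## V. Continuous Collision Checking based on Sections

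*Theorem 2:* (Path queries) After preprocessing in time and space $d^{O(1)}n^{O(\Lambda)}$, contact and exit queries for paths of degree at most $k$ can be answered in $O(d\log n+\log^3n)$ time, with high probability. The ranks $j,l$ may be specified with the query.

*Proof:* Put $\epsilon'=1/\lceil4/\epsilon\rceil$. Obtain an $\epsilon'$-accurate section of a $k$-flat containing the path. Consider two closed conditions on $t\in[0,1]$:

- **(a)** The $j$-th smallest $D_p(x(t))$ among in-collision samples is at most the $l$-th smallest among collision-free samples.
- **(b)** $D_p(x(t))\ge(1-\epsilon')\rho_p^2$ for every $p$.

Return the first time satisfying (a) for a contact query, or (b) for an exit query. Return $\infty$ if there is none.

Order statistics inherit the relative error of the estimates, and $(1+\epsilon')/(1-\epsilon')\le1+\epsilon$. This proves both requirements of the contact query. Where (b) fails, some $p$ has $(1-\epsilon')\|x-p\|^2\le D_p(x)<(1-\epsilon')\rho_p^2$, so $x$ is certified. Where (b) holds, $\|x-p\|^2\ge\rho_p^2/(1+\epsilon)$ for all $p$.

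It remains to find this time quickly. For a fixed entry, the polynomials $D_p(x(t))$ depend on the query only through the constant number of coefficients $\xi$ of $\tau x(t)$ and $q$. Consider the $O(n^2)$ polynomials
$$D_p-D_{p'},\qquad D_p-(1-\epsilon')\rho_p^2,\qquad t,\qquad t-1.$$
For each pair of them, a constant number of first-order predicates in $\xi$ describe whether either vanishes identically, how their real roots are ordered, and their signs at and between these roots. Apply Lemma 1 to all these predicates.

A truth vector determines the order of all roots and all signs along $[0,1]$. It therefore determines which root is the first time satisfying (a) or (b). Store the name of that root for the exit query and for each pair $(j,l)$. This costs $n^{O(1)}$ per entry and $O(\log n)$ per query. ■

**Remark** A correct exit answer of $\infty$ means that the path is collision-free. A contact answer is a prediction, whose quality depends on the samples. Suppose every point of the path is within $h$ of a sample, and take $j=l=1$. Then all points before $t^*$ are within $(1+\epsilon)h$ of a free sample, and $x(t^*)$ is within $(1+\epsilon)h$ of an in-collision sample. Paths with clearance above $(1+\epsilon)h$ are therefore accepted, and paths that penetrate deeper than $(1+\epsilon)h$ are rejected.

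## VI. Smaller and Changing Databases

### A. Sections with Exceptions

A much shorter catalog suffices if the section may be wrong for a few samples, provided that the query identifies them.

*Theorem 3:* Let $\max(2,\log n)\le r\le n$. A structure with $d^{O(1)}r^{O(\Lambda)}$ entries can be built in time and space $d^{O(1)}n\,r^{O(\Lambda)}$. Given a $k$-flat, it returns a section and a list $X\subseteq P$ of expected size $O(n/r)$, in expected time $O(d(n/r)\log^4n)$. With high probability, the section is $\epsilon$-accurate for every sample outside $X$.

Appendix B contains the proof.

### B. Segment Queries with Updates

*Theorem 4:* Fix $\gamma\in(0,1)$. A database of at most $n$ samples can be maintained in space $d^{O(1)}n^{1+\gamma}$, with amortized insertion and deletion time $d^{O(1)}n^\gamma$. For segments, it answers exit queries, and contact queries with $j=l=1$, in expected time $d\,n^{1-\Omega(\gamma/\Lambda)}$. Each answer is correct with high probability.

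*Proof:* Apply Theorem 3 with $k=1$ and accuracy $\epsilon'=1/\lceil4/\epsilon\rceil$. Let $F$ be a line containing the segment. If $X=P$, answer exactly in $O(|X|(d+\log n))$ time.

Otherwise, accuracy of $D'_p$ for one sample forces $\tau$ to be nonconstant, so $u=\tau x$ is a coordinate on $F$. The quadratics $\|x-p\|^2$ in $u$ share a leading coefficient $\alpha$. Let $\alpha'$ be the leading coefficient of $u^2+q(u)$. Accuracy as $u\to\infty$ gives $|\alpha'/\alpha-1|\le\epsilon'$.

*Contact queries.* The function
$$D_p-u^2-q(u)=-2u_pu+u_p^2+w_p$$
is a line that depends only on the entry. For each entry, keep the lower envelope of these lines in a dynamic tree. Mark each subtree that contains a piece belonging to an in-collision sample.

At query time, replace the line of each $p\in X$ by
$$(\alpha'/\alpha)\|x-p\|^2-u^2-q(u),$$
which is also a line. Every line now represents an $\epsilon'$-accurate estimate minus the same function. The marks locate the first in-collision piece along the segment in $O(\log n)$ time. Before that piece a free sample has the smallest estimate, and at its start an in-collision sample does. Correctness follows as in Theorem 2. Finally, undo the replacements.

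*Exit queries.* Ignore samples with $\rho_p=0$. We have $D'_p=(u-u_p)^2+y_p$, where $y_p=w_p+q(u_p)$ is affine in the three coefficients of $q$. For accurate samples, $y_p\ge0$.

For each entry, compute a cutting with parameter $r$ for the $O(n)$ planes
$$y_p=i\epsilon'\rho_p^2,\qquad 0\le i\le1/\epsilon'.$$
Fix a cell and a sample none of whose planes crosses it. If $y_p<0$ or $y_p\ge\rho_p^2$ on the cell, put $J_p=\emptyset$. Otherwise, choose a constant $\bar y_p$ with $y_p\le\bar y_p\le y_p+\epsilon'\rho_p^2$ throughout the cell, and put
$$J_p=\{u:(u-u_p)^2+\bar y_p<(1-\epsilon')\rho_p^2\}.$$
For an accurate sample, $u\in J_p$ implies $\|x-p\|<\rho_p$. Conversely, $u\notin J_p$ implies
$$\|x-p\|^2\ge\frac{1-2\epsilon'}{1+\epsilon'}\,\rho_p^2\ge\frac{\rho_p^2}{(1+\epsilon)^2}.$$

For each cell, store the endpoints of these intervals in a balanced tree, with signs $\pm1$ and with sums and minimum prefix sums at the nodes. The tree supports interval updates and finds the next uncovered point in $O(\log n)$ time.

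At query time, locate the cell containing $q$ by Lemma 1. Use the exact intersection of $F$ with the certified ball for each sample in $X$, and for the $O(n/r)$ samples whose planes cross the cell. Report the first uncovered point of the segment, and undo the changes.

*Updates and costs.* Keep recent updates in a list, and rebuild after every $\lceil n/r\rceil$ of them. A query treats pending insertions as exceptions and temporarily removes pending deletions. Its expected cost remains $O(d(n/r)\log^4n)$.

Space and rebuilding time are $d^{O(1)}nr^C$ for some $C=O(\Lambda)$. The amortized update time is thus $d^{O(1)}r^{C+1}$. Choose $r=\lceil n^{\gamma/(C+1)}\rceil$. ■

Taking $\gamma=1/2$, a planner can interleave $n$ insertions with $n$ such segment queries in total expected time $d^{O(1)}n^{2-\Omega(1/\Lambda)}$. Scanning the database for each segment takes quadratic time.

## VII. Lower Bound and Discussions

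*Theorem 5:* Let $P$ be the standard basis of $\mathbb R^n$, and let $s=\lfloor1/(4\epsilon^2)\rfloor$. Any catalog that provides every $k$-flat with a section $\epsilon$-accurate for all of $P$ has $\Omega(n^{s-2k})$ entries.

*Proof:* For an $s$-element set $S\subseteq P$, put $x_S=s^{-1/2}\sum_{p\in S}p$. Its squared distance is $2-2/\sqrt s\le2(1-2\epsilon)$ to the members of $S$, and $2$ to the other samples. Since $(1+\epsilon)(1-2\epsilon)<1-\epsilon$, an accurate section of any flat through $x_S$ ranks exactly $S$ first at that point.

Within one entry, the ranking is determined by a face of an arrangement of at most $\binom n2$ hyperplanes in $\mathbb R^k$. Each entry therefore serves $O(n^{2k})$ of the $\binom ns$ sets. ■

This bound concerns catalogs, and does not apply to arbitrary data structures. The upper bounds also have limitations:

- The exponents and constants are large. We have not implemented the structures and claim no practical speedup.
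- Distances are Euclidean. Embedding another configuration space adds the distortion of that embedding.
- The small-space path queries do not cover curved paths or votes among several neighbors.
- Faster search does not reduce the number of samples needed for reliable prediction.

## VIII. Conclusion and Future Work

For fixed $k$ and $\epsilon$, a high-dimensional Voronoi diagram has only polynomially many approximately distinct sections by $k$-flats, and the section of a given flat can be found quickly. As a result, stored collision samples can be used to classify or certify a whole path in sublinear time, with no dependence on its length or on a subdivision resolution.

Three questions remain. The factor $\log(1/\epsilon)$ between Theorems 1 and 5 may be removable. The best query exponent with near-linear space is unknown. For articulated robots, it would also be useful to replace Euclidean distance by maximum workspace displacement.

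## Appendix A: Proof of Lemma 2

Put $\beta'=\beta/9^{k+1}$. By Achlioptas (2003), for $m=O(\epsilon^{-2}\log(1/\beta'))$, a fixed unit vector $y$ has $|\|\Pi y\|^2-1|>\epsilon/4$ with probability at most $\beta'/2$. By the Chernoff bound, more than $\beta'M$ matrices fail on $y$ with probability at most $e^{-\beta'M/6}$.

Take a union bound over an $\epsilon/(8d)$-net of the unit sphere, of size at most $(24d/\epsilon)^d$. The stated $M$ makes the total failure probability at most $n^{-2}$. Since $\|\Pi\|^2\le d$, moving a unit vector to its nearest net point changes $\|\Pi y\|^2$ by at most $\epsilon/4$. Hence every unit vector has error at most $\epsilon/2$ under all but $\beta'M$ matrices.

The unit sphere of $U$ has a $1/4$-net of size at most $9^{k+1}$. The norm of a quadratic form is at most twice its largest absolute value on such a net. Applying this to $\|\Pi y\|^2-\|y\|^2$ proves the lemma. ■

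## Appendix B: Proof of Theorem 3

Put $\epsilon_1=\epsilon/21$. Take the pool of Lemma 2 with accuracy $\epsilon_1$ and $\beta=1/(100r^2)$, so that $m=O(\epsilon^{-2}\log r)$. All uses of Lemma 7 below have accuracy $\epsilon_1$.

*A section for most samples.* A section from Lemma 7 defines estimates for every $z\in\mathbb R^m$. Accuracy for $z$ means that four quadratic polynomials on the flat are nonnegative, and their coefficients have degree at most two in $z$. Nonnegativity is decided by the principal minors of a $\kappa\times\kappa$ matrix.

The inaccurate points are thus defined by $O(1)$ polynomial inequalities of constant degree. By linearization, these sets have VC-dimension $m^{O(1)}$, over all flats and all such sections.

For each $\Pi$, draw a net $S_\Pi\subseteq P$ for this set system on $\Pi P$, with $R=r^2$. Nets of size $r^{O(1)}\log(2d)$ are all valid with probability at least $1-n^{-2}$. Apply Lemma 7 to each $\Pi S_\Pi$. The resulting $d^{O(1)}r^{O(\Lambda)}$ entries, evaluated on all of $\Pi P$, form the catalog.

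Given $F$, draw $\Pi_0$ from the pool and compute its section $\Sigma$. If $\Pi_0$ is not injective on $F$, which has probability at most $\beta$, return $X=P$ and any section. Otherwise, $\Sigma$ is accurate on the net, so it is inaccurate for at most $n/r^2$ projected samples. The expected number of samples whose distances to $F$ are not all preserved by $\Pi_0$ is at most $\beta n$. Hence $\Sigma$ is $3\epsilon_1$-accurate in $\mathbb R^d$ for all but $O(n/r^2)$ samples in expectation.

*Finding the exceptions.* During preprocessing, divide $P$ into $O(n/r)$ blocks of size at most $r$. Apply Lemma 7 to the image of each block under each matrix of the pool.

At query time, draw $O(\log n)$ further matrices independently. For a given block, each draw produces a reference section. With probability at least $1-r\beta\ge0.99$, this section is $3\epsilon_1$-accurate for the whole block, and we then call the draw *good*. By the Chernoff bound, every block has a majority of good draws with probability at least $1-n^{-2}$.

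A block *passes* a draw if, for all its samples $p$ and all $x\in F$, both estimates of $\Sigma$ have relative error at most $7\epsilon_1$ with respect to the reference estimate $D_p(x)$. A draw that is not injective on $F$ counts as a failure.

Once the two entries are fixed, this test is a conjunction of at most $r$ first-order predicates. Their variables are the constant number of coefficients of the two maps $\tau$ and the two polynomials $q$. Build the structure of Lemma 1 for every block and every pair of entries, so that each test takes $O(\log r)$ time. The total preprocessing cost is $d^{O(1)}n\,r^{O(\Lambda)}$.

Let $X$ be the union of the blocks that do not pass a majority of the draws. For a good draw:

- If the block passes, the relative error of $\Sigma$ on it is at most $(1+7\epsilon_1)(1+3\epsilon_1)-1\le\epsilon$.
- If $\Sigma$ is $3\epsilon_1$-accurate on the block, the block passes, because $6\epsilon_1/(1-3\epsilon_1)\le7\epsilon_1$.

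The first statement gives accuracy outside $X$ with high probability. The second gives
$$\mathbb E|X|\le r\cdot O(n/r^2)+\beta n+n\cdot n^{-2}=O(n/r).$$
The projections take $O(d\log^2n)$ time, and each block takes $O(\log^4n)$ time. Computing $\Sigma$ and listing $X$ are within the stated bound. ■
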